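# Strategy-proof Facility Reallocation on the Line: Optimal Mechanisms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the facility reallocation problem, a facility on the real line serves $n$ agents over a sequence of stages, and we pay for its distance to the agents and for its movement. De Keijzer and Wojtczak proved that the optimal online ratio for odd $n$ is $(n+2)/(n+1)$, using a mechanism that the agents can manipulate. Their strategy-proof mechanism has ratio $(n+3)/(n+1)$ for odd $n$ and $(n+4)/n$ for even $n$, and they conjectured that this cannot be improved.

We show that for every odd $n$ the optimal ratio $(n+2)/(n+1)$ is attained by a randomised online mechanism that is strategy-proof in expectation. For even $n$ we obtain $(n+1)/n$ in the same sense. This is optimal among such mechanisms that stay in the convex hull of the input, and within $1/(n(n+1))$ of optimal otherwise. For deterministic mechanisms we prove the conjecture in the online setting, for every $n$. We disprove it in the offline setting, where the optimal ratio for even $n$ is exactly $(n+2)/n$.

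## 1 Introduction

A mobile clinic serves people who live and work along one road. Every day they report where they will be, and the operator decides where to park. She wants the clinic to be near its users, but she also pays for driving it. It is therefore sensible to stay put when the users are almost evenly divided. However, a user may then pull the clinic to a place that is bad for her today, in order to enjoy having it there for the rest of the week.

De Keijzer and Wojtczak [6] introduced this problem under the name *facility reallocation*. They showed that without incentive constraints the best competitive ratio is $1$ for even $n$ and $(n+2)/(n+1)$ for odd $n$. To obtain strategy-proofness, they ignore the previous location of the facility and always move it to a middle agent. This has ratio $(n+3)/(n+1)$ for odd $n$ and $(n+4)/n$ for even $n$ [6, Theorem 4]. They conjectured that no strategy-proof mechanism does better, and they proposed the study of randomised mechanisms.

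We address both questions. The table gives the best ratio of a strategy-proof mechanism in each setting. For randomised mechanisms, strategy-proofness and cost are in expectation. A mechanism is *confined* if it stays in the convex hull of the starting location and the reports.

| | $n$ odd | $n$ even |
|---|---|---|
| Randomised online | $\frac{n+2}{n+1}$ | $\frac{n+1}{n}$ if confined; in $\left[\frac{n+2}{n+1},\frac{n+1}{n}\right]$ in general |
| Deterministic online | $\frac{n+3}{n+1}$ | $\frac{n+4}{n}$ |
| Deterministic offline | in $\left[\frac{n+5}{n+3},\frac{n+3}{n+1}\right]$ for $n\ge3$ | $\frac{n+2}{n}$ |

The upper bounds $(n+3)/(n+1)$ and $(n+4)/n$ are from [6], as is the example that gives the lower bound $(n+2)/(n+1)$ for odd $n$. To our knowledge, the other bounds are new.

**Outline of this paper.** Section 2 fixes the model and reduces our upper bounds to instances on two points. Section 3 contains our main result, which strengthens the online theorem of [6] by attaining its ratio for odd $n$ with strategy-proofness in expectation. Section 4 proves the online lower bounds, including the conjecture. Section 5 shows that, for even $n$, one stage of look-ahead suffices for a deterministic mechanism to beat the conjectured ratio, and that further look-ahead does not help.

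### 1.1 Related Work

The closest work is [6]. Its follow-ups mostly concern several facilities and have no incentive constraints. Fotakis et al. [5] solve the offline problem on the line in polynomial time and give a constant-competitive algorithm for two facilities. Coester, Huang and Mitzenmacher [3] give $O(k)$-competitive algorithms for $k$ facilities, deterministic on the line and randomised in general metrics. Wang et al. [10] study strategy-proofness in a different multi-stage model, where each agent must be served once during her stay.

Moulin [8] characterised strategy-proof rules for a single stage in terms of medians. Procaccia and Tennenholtz [9] initiated approximate mechanism design without money; see [2] for a survey.

We borrow several ideas. The supermedian and the two rules that our main mechanism mixes appear in [6]. Letting a coin decide whether to move is familiar from page migration [11]. Decomposing distances on the line into threshold cuts is standard. Lemma 3 is the partial group strategy-proofness of Lu et al. [7], and viewing an agent as choosing from a set of options goes back at least to Barberà and Peleg [1]. The extremal argument in Lemma 7 follows the pattern of Ekeland's variational principle [4].

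## 2 Preliminaries

We use the model of [6]. An instance consists of a number $n$ of agents, a number $T$ of stages, a starting location $y^0\in\mathbb R$, and a trajectory $x_i=(x_i^1,\dots,x_i^T)\in\mathbb R^T$ for each agent $i$. Write $[T]=\{1,\dots,T\}$, and let $\|\cdot\|$ be the $\ell_1$ norm. A solution $y\in\mathbb R^T$ costs agent $i$ the amount $\|x_i-y\|$, and its total cost is

$$C(y)=\sum_{i=1}^n\|x_i-y\|+\sum_{t=1}^T|y^t-y^{t-1}|.$$

The minimum of $C$ is denoted by $\mathrm{OPT}$.

A *mechanism* assigns to each instance a solution, possibly random, of finite expected cost. It is:

- *online* if the distribution of $(y^1,\dots,y^t)$ depends only on $n$, $T$, $y^0$ and the reports for Stages $1,\dots,t$;
- *strategy-proof* if no agent can lower her expected cost by reporting a false trajectory, whatever the others report;
- *$\rho$-competitive* for $n$ agents if $\mathbb E\,C(y)\le\rho\cdot\mathrm{OPT}$ on all instances with $n$ agents and any number of stages.

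Instances are thus fixed independently of the mechanism's coins. Our online mechanisms do not use $T$, whereas our lower bounds allow $T$ to be known.

**Remark.** We consider deviations by single agents, so our lower bounds also cover group-strategy-proof mechanisms. The middle-agent mechanism is stated in [6] to be group-strategy-proof, but with several stages only its individual strategy-proofness holds in general. Take five agents with trajectories $(1,1,0)$, $(1,0,1)$, $(0,1,1)$, $(0,0,0)$, $(0,0,0)$. If the first three all report $(1,1,1)$, each lowers her cost from $2$ to $1$.

Throughout, $w=\lfloor n/2\rfloor$, and $x^t_{(1)}\le\dots\le x^t_{(n)}$ are the sorted locations at Stage $t$. The *left and right middle locations* are $x^t_{(n-w)}$ and $x^t_{(w+1)}$, which coincide for odd $n$. For $n\ge2$, the *supermedian* is

$$S^t=[L^t,R^t]=\big[x^t_{(w)},\,x^t_{(n+1-w)}\big].$$

Call a mechanism *ordinal* if, after random choices that do not depend on the locations, each $y^t$ is a fixed expression in $y^0$ and the reports, built from $\min$ and $\max$. Order statistics and medians are such expressions. Ordinal mechanisms are confined. An instance, solution or report is *binary* if all its locations are in $\{0,1\}$.

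**Lemma 1.** *An ordinal mechanism is $\rho$-competitive if $\mathbb E\,C(y)\le\rho\,C(z)$ for all binary instances and binary solutions $z$. It is strategy-proof if no agent in a binary instance gains from a binary report.*

*Proof.* For $\theta\in\mathbb R$ let $\chi_\theta(u)=\mathbf 1[u>\theta]$. This map commutes with $\min$ and $\max$, so applying it to the input has the effect of applying it to the output. Moreover, $|u-v|=\int|\chi_\theta(u)-\chi_\theta(v)|\,d\theta$. Both claims follow by integrating the binary inequalities over $\theta$. ∎

In a binary instance with $n\ge2$, let $s^t$ be the smaller of the numbers of agents at $0$ and at $1$. Let $\mu^t$ be the location of the strict majority, if there is one. Stage $t$ is *contested* if $s^t=w$, and then $S^t=[0,1]$. Otherwise it is *clear*, and then $S^t=\{\mu^t\}$.

**Lemma 2.** *Consider a binary instance with even $n$ and $K$ contested stages. Let $N$ be the number of changes in the sequence consisting of $y^0$ followed by the majority locations of the clear stages. Suppose that a random solution $y$ satisfies $y^t\in S^t$ for all $t$ and has expected movement at most $N+\alpha K$, where $\alpha\ge0$. Then $\mathbb E\,C(y)\le(1+\alpha/w)\,C(z)$ for every binary $z$.*

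*Proof.* Under $z$, the agents pay $s^t$ in a contested stage and at least $s^t+2|z^t-\mu^t|$ in a clear stage. By the triangle inequality, $N$ is at most the movement of $z$ plus $2\sum_{t\text{ clear}}|z^t-\mu^t|$. Hence $C(z)\ge\sum_t s^t+N\ge wK$. On the other hand, $\mathbb E\,C(y)\le\sum_t s^t+N+\alpha K$. ∎

## 3 Randomised Online Mechanisms

We first recall the example that limits all online mechanisms, and note that it applies to randomised ones.

**Example 1** ([6, Example 2]). Let $n=2w+1$, $T=2$ and $y^0=0$. At Stage 1 there are $w$ agents at $0$ and $w+1$ agents at $1$. At Stage 2 either all agents are at $0$ or all are at $1$. Both instances have $\mathrm{OPT}=w+1$.

If $y^1=u$, then Stage 1 costs $(w+1)(|u|+|1-u|)\ge w+1$. Stage 2 costs at least $|u|$ in the first instance and at least $|1-u|$ in the second. For an online mechanism, $u$ has the same distribution in both. One of them therefore has expected cost at least $w+3/2$, which gives ratio at least $(n+2)/(n+1)$. ∎

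Our mechanism uses the previous facility location with probability $1/2$. An agent who pushes the facility a distance $d$ away from herself then loses $d$ immediately, and recovers at most $d/2+d/4+\dots\le d$ later.

**Definition 1.** For $n\ge2$, Mechanism **Coin** chooses one of three rules, independently at each stage:

- with probability $1/2$, it sets $y^t=\operatorname{med}(L^t,R^t,y^{t-1})$, the point of $S^t$ nearest to $y^{t-1}$;
- with probability $1/4$, it moves to the left middle location;
- with probability $1/4$, it moves to the right middle location.

Coin is online and ordinal, and takes $O(n)$ time per stage.

**Theorem 1.** *For $n\ge2$, Coin is strategy-proof in expectation. It is $\frac{n+2}{n+1}$-competitive for odd $n$ and $\frac{n+1}{n}$-competitive for even $n$.*

*Proof.* **Strategy-proofness.** Fix agent $i$ and the reports of the others. At a given stage, each of the three rules is a function $g(p,r)$ of the previous facility location $p$ and the report $r$ of agent $i$. We claim that

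$$|r-g(p,r')|=|r-g(p,r)|+|g(p,r)-g(p,r')|\qquad\text{for all }p,r,r'.\tag{1}$$

Indeed, for every $\theta$, the indicator of $g(p,r)\ge\theta$ depends on $r$ only through the indicator of $r\ge\theta$, and is non-decreasing in it. If $r<g(p,r)$, taking $\theta=g(p,r)$ gives $g(p,r')\ge g(p,r)$, and (1) follows. The case $r>g(p,r)$ is symmetric, and the case of equality is trivial.

Let $V_t(p)$ be the agent's expected cost after Stage $t$ if $y^t=p$ and she is truthful after Stage $t$. Put $W_t(u)=|x_i^t-u|+V_t(u)$. Then $V_T=0$ and

$$V_{t-1}(p)=\mathbb E\,W_t\big(g(p,x_i^t)\big),$$

where the expectation is over the rule $g$ used at Stage $t$.

The first rule is $1$-Lipschitz in $p$, and the other two do not depend on $p$. So if $V_t$ is $1$-Lipschitz, then $W_t$ is $2$-Lipschitz and $V_{t-1}$ is $1$-Lipschitz. By induction, every $V_t$ is $1$-Lipschitz. Together with (1), this gives

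$$W_t\big(g(p,r')\big)\ge W_t\big(g(p,x_i^t)\big)$$

for every rule $g$ and all $p,r'$. Thus an agent who is truthful after Stage $t$ does not lose by being truthful at Stage $t$ as well. Backward induction proves strategy-proofness. The argument applies even if she adapts her reports to the facility locations she has observed.

For the ratio, Lemma 1 lets us fix a binary instance and a binary solution $z$, with $z^0=y^0$.

**Even $n$.** Coin always has $y^t\in S^t$. In a contested stage it moves with probability exactly $1/4$. Its movement in a clear stage is at most that stage's contribution to $N$, plus its movement in the run of contested stages immediately before. The expected total movement is therefore at most $N+2\cdot K/4$. Lemma 2 gives the ratio $1+1/(2w)=(n+1)/n$.

**Odd $n$.** Let $q^t=\mathbb E\,y^t$. In a clear stage, $y^t=\mu^t$. In a contested stage, Coin stays at $y^{t-1}$ or goes to $\mu^t$, each with probability $1/2$, so $q^t=(q^{t-1}+\mu^t)/2$. In either case the stage costs $s^t+|y^{t-1}-\mu^t|$, which has expectation $s^t+|q^{t-1}-\mu^t|$. Under $z$, the stage costs

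$$s^t+(n-2s^t)|z^t-\mu^t|+|z^t-z^{t-1}|.$$

Let $\varepsilon=1/(n+1)$, so that $\varepsilon\le1/4$ and $\varepsilon w=1/2-\varepsilon$. Define

$$\varphi(d)=d+\varepsilon\max\{0,2d-1\},\qquad\Phi^t=\varphi(|q^t-z^t|).$$

Fix $t$ and put $d=|q^{t-1}-z^t|$. Since $\varphi$ maps $[0,1]$ into $[0,1+\varepsilon]$ and $z$ is binary,

$$\varphi(d)-\Phi^{t-1}\le(1+\varepsilon)|z^t-z^{t-1}|.\tag{2}$$

We claim that also

$$\Delta:=|q^{t-1}-\mu^t|+\Phi^t-\varphi(d)\le\varepsilon s^t+(1+\varepsilon)(n-2s^t)|z^t-\mu^t|.\tag{3}$$

There are four cases.

- If the stage is clear and $z^t=\mu^t$, then $\Delta=d-\varphi(d)\le0$.
- If the stage is clear and $z^t\ne\mu^t$, then $\Delta\le2+\varepsilon$, while $n-2s^t\ge3$.
- If the stage is contested and $z^t=\mu^t$, then $\Phi^t=d/2$ and $\Delta=d/2-\varepsilon\max\{0,2d-1\}$. This is non-decreasing in $d$ because $\varepsilon\le1/4$. Hence $\Delta\le1/2-\varepsilon=\varepsilon w$.
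- If the stage is contested and $z^t\ne\mu^t$, then $\Phi^t=(1+d)/2+\varepsilon d$. Hence
$$\Delta\le(1-d)+\tfrac{1+d}{2}+\varepsilon d-d\le\tfrac32=\varepsilon w+1+\varepsilon.$$

By (2) and (3), the expected cost of Stage $t$ plus $\Phi^t-\Phi^{t-1}$ is at most $1+\varepsilon$ times its cost under $z$. Summing over $t$, and using $\Phi^0=0\le\Phi^T$, gives $\mathbb E\,C(y)\le(1+\varepsilon)C(z)$. ∎

A single agent needs a different mechanism.

**Proposition 1.** *For $n=1$ there is a $3/2$-competitive online mechanism that is strategy-proof in expectation.*

*Proof.* Write $x$ for the agent's trajectory, and put $x^0=\ell^0=h^0=y^0$. Define

$$\ell^t=\min\{x^t,h^{t-1}\},\qquad h^t=\max\{x^t,\ell^{t-1}\}.$$

The mechanism tosses one fair coin and follows either $\ell$ or $h$. It is ordinal, so consider a binary instance. The pair $(\ell^t,h^t)$ is one of $(0,0)$, $(0,1)$, $(1,1)$. Its mean $q^t$ is obtained from $q^{t-1}$ by a step of $1/2$ towards $x^t$, unless $q^{t-1}=x^t$, in which case it stays. The expected movement at Stage $t$ is $|q^t-q^{t-1}|$.

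Let $H=\{t:q^t=1/2\}$. Outside $H$ we have $q^t=x^t$. So the agent's expected cost is $|H|/2$, and the expected movement is at most $|H|$.

If $t\in H$, then $t-1\notin H$ and $x^{t-1}\ne x^t$. In particular, the pairs $\{t-1,t\}$ with $t\in H$ are disjoint. On each of them, any solution $z$ pays

$$|x^{t-1}-z^{t-1}|+|z^{t-1}-z^t|+|z^t-x^t|\ge1.$$

This proves the ratio. Under any binary report, the mean location changes by at most $1/2$ per stage, so the agent's expected cost on each pair is at least $1/2$. This proves strategy-proofness. ∎

**Corollary 1.** *For every odd $n$, the optimal ratio $(n+2)/(n+1)$ of all randomised online mechanisms is attained by one that is strategy-proof in expectation.*

Since $C$ is convex, placing the facility at $\mathbb E\,y^t$ gives a deterministic online mechanism with no larger cost, though not necessarily a strategy-proof one. Corollary 1 thus also recovers the bound of [6, Theorem 3].

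## 4 Lower Bounds in the Online Setting

Fix a strategy-proof mechanism, together with $n$, $T$ and $y^0$. Split the agents into a group $A$ of size $n-w$ and a group $B$ of size $w$. In the *instance $(a,b)$*, all of $A$ have trajectory $a$ and all of $B$ have trajectory $b$. Let $F(a,b)$ be the output, and let $G(a)=F(a,\mathbf 0)$. Here $\mathbf 0$ and $\mathbf 1$ denote constant trajectories. The next three lemmas do not require the mechanism to be online.

**Lemma 3.** *For all $a,a',b$, we have $\mathbb E\|a-F(a,b)\|\le\mathbb E\|a-F(a',b)\|$. The analogous statement holds for $B$.*

*Proof.* Change the reports in $A$ from $a$ to $a'$, one agent at a time. By strategy-proofness for that agent, no step decreases the expected distance from the output to $a$. ∎

For $P\subseteq[T]$, let $\bar P=[T]\setminus P$, and let $v_P$ be the vector $v$ with its entries outside $P$ set to zero. Put

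$$\operatorname{mov}(v)=|v^1|+\sum_{t=2}^T|v^t-v^{t-1}|.$$

Call $P$ *sparse* if it contains neither $T$ nor two consecutive stages. In that case $\operatorname{mov}(v_P)=2\|v_P\|$.

**Lemma 4.** *Let $n\ge2$ and $a=a_P$. In the instance $(a,\mathbf 0)$ we have $\mathrm{OPT}\le(n-w)\|a\|+|y^0|$, and every solution $y$ satisfies*

$$C(y)\ge w\|a\|+\operatorname{mov}(y_P)-|y^0|.$$

*Proof.* The solution $\mathbf 0$ gives the first bound. Under $y$, the agents pay at least $w|a^t|$ for $t\in P$, and $n|y^t|\ge2|y^t|$ for $t\notin P$. By the triangle inequality, $\operatorname{mov}(y_P)$ is at most the movement of $y$ plus $|y^0|+2\|y_{\bar P}\|$. ∎

The next lemma says that a group which can hold the facility away from $0$ for a long time must often be able to displace it within a single stage.

**Lemma 5.** *Let $a,z\in\mathbb R^T$, and let $u_t$ be the $t$-th coordinate of $G(a^1,\dots,a^{t-1},z^t,\dots,z^T)$. Then*

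$$\sum_{t=1}^{T-1}\mathbb E\big(|u_t-z^t|-|u_t-a^t|\big)\le\mathbb E\|z-G(z)\|.$$

*Proof.* Let $h_t=(a^1,\dots,a^t,z^{t+1},\dots,z^T)$ and $D_t=\mathbb E\|h_t-G(h_t)\|$. By Lemma 3,

$$D_t\le\mathbb E\|h_t-G(h_{t-1})\|=D_{t-1}+\mathbb E\big(|u_t-a^t|-|u_t-z^t|\big).$$

Sum over $t\le T-1$ and use $D_{T-1}\ge0$. ∎

The distribution of $u_t$ depends on $a$ only through $a^1,\dots,a^{t-1}$. We may therefore choose $a^t$ in terms of it.

**Lemma 6.** *Let the mechanism be deterministic and online. If $a$ and $a'$ agree before Stage $t$, and $a^t=G(a')^t$, then $G(a)^t=a^t$.*

*Proof.* Let $a''$ agree with $a'$ before Stage $t$, and with $G(a')$ from Stage $t$ on. By Lemma 3, $\|a''-G(a'')\|\le\|a''-G(a')\|$. Since the mechanism is online, the stages before $t$ contribute equally to both sides. The other stages contribute zero on the right. Hence $G(a'')^t=a^t$. Finally, $a$ and $a''$ agree up to and including Stage $t$, so $G(a)^t=G(a'')^t$. ∎

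For even $n$ we always take $y^0=1/2$. Reflecting the line about $1/2$ and exchanging the groups replaces $F(a,b)$ by $\mathbf 1-F(\mathbf 1-b,\mathbf 1-a)$. This preserves all properties under consideration, and replaces $G(\mathbf 1)$ by $\mathbf 1-G(\mathbf 1)$. We refer to this as *symmetry*.

We can now prove the conjecture of [6] in the online setting.

**Theorem 2.** *If a deterministic strategy-proof online mechanism is $\rho$-competitive for $n$ agents, then $\rho\ge\frac{n+3}{n+1}$ for odd $n$, and $\rho\ge\frac{n+4}{n}$ for even $n$.*

*Proof.* **Odd $n$.** Let $T=2$, $y^0=0$ and $u=G((1,0))^1$.

If $u=0$, take $a=(1,1)$ and $b=(0,1)$. The facility is at $0$ in Stage 1, so the mechanism pays $w+1$ there and at least $1$ in Stage 2. The solution $(1,1)$ costs $w+1$.

If $u\ne0$, take $a=(u,0)$ and $b=\mathbf 0$. By Lemma 6, the facility is at $u$ in Stage 1. The mechanism pays $(w+1)|u|$ there and at least $|u|$ in Stage 2. The solution $\mathbf 0$ costs $(w+1)|u|$.

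In both cases $\rho\ge(w+2)/(w+1)=(n+3)/(n+1)$.

**Even $n$.** Suppose that $\rho<(n+4)/n=(w+2)/w$. Define the following positive constants, which do not depend on $T$:

$$\delta=w+2-\rho w,\qquad M=\frac{1+\rho}{2\delta},\qquad M'=M+\frac{\rho wM}{\delta}.$$

Let $z=G(\mathbf 1)$. By symmetry we may assume $\sum_{t<T}|z^t|\ge(T-1)/2$. By Lemma 3, $G(z)=z$.

With $u_t$ as in Lemma 5, construct $a$ stage by stage, using the convention $a^0=0$. Set $a^t=u_t$ if $t<T$, $a^{t-1}=0$ and $|u_t|\ge1/8$. Otherwise set $a^t=0$.

The support of $a$ is sparse, and $G(a)$ agrees with $a$ on it by Lemma 6. Lemma 4 gives

$$(w+2)\|a\|-\tfrac12\le\rho\big(w\|a\|+\tfrac12\big),$$

that is, $\|a\|\le M$. So $a$ has at most $8M$ non-zero entries. A stage $t<T$ with $|u_t|\ge1/8$ has $a^t\ne0$ or $a^{t-1}\ne0$. There are thus at most $16M$ such stages.

Next we bound $|u_t|$ for every $t<T$. Let $a'=(a^1,\dots,a^{t-1},u_t,0,\dots,0)$. By Lemma 6, $G(a')^t=u_t$. In the instance $(a',\mathbf 0)$, the movement up to Stage $t$ is at least $|u_t|-1/2$. Group $B$ pays $w|u_t|$ at Stage $t$, and Stage $t+1$ costs at least $|u_t|$. Therefore

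$$(w+2)|u_t|-\tfrac12\le\rho\big(wM+w|u_t|+\tfrac12\big),$$

that is, $|u_t|\le M'$.

Finally, apply Lemma 5, whose right-hand side is zero. Since $|u_t-z^t|\ge|z^t|-|u_t|$ and $|u_t-a^t|\le|u_t|$, we get

$$\frac{T-1}{2}\le\sum_{t<T}|z^t|\le2\sum_{t<T}|u_t|\le\frac{T-1}{4}+32MM'.$$

This is false for large $T$. ∎

Lemma 5 also limits randomised mechanisms for even $n$, where Example 1 does not apply.

**Theorem 3.** *Let $n$ be even. If an online mechanism is strategy-proof in expectation and $\rho$-competitive for $n$ agents, then $\rho\ge\frac{n+2}{n+1}$. If it is also confined, then $\rho\ge\frac{n+1}{n}$.*

*Proof.* We may assume $\rho<2$. Let $\gamma=1/2$ if the mechanism is confined, and $\gamma=\rho/2$ otherwise. We have

$$\mathbb E\big(\|G(\mathbf 1)\|+\|\mathbf 1-G(\mathbf 1)\|\big)\le2\gamma T.$$

In the confined case this holds because $G(\mathbf 1)\in[0,1]^T$. Otherwise it holds because, in the instance $(\mathbf 1,\mathbf 0)$, the agents pay $w$ times the left-hand side and $\mathrm{OPT}\le wT$. By symmetry we may assume $\mathbb E\|\mathbf 1-G(\mathbf 1)\|\le\gamma T$.

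Fix $0<\eta<(1-\gamma)/2$, and define $u_t$ as in Lemma 5 with $z=\mathbf 1$. With $a^0=0$, set $a^t=1$ if $t<T$, $a^{t-1}=0$ and $\mathbb E|u_t|\ge\eta$. Otherwise set $a^t=0$. Let $K=\|a\|$.

In the sum of Lemma 5, a stage with $a^t=1$ contributes $0$, and a stage with $a^{t-1}=1$ contributes at least $-1$. Every other stage contributes at least $1-2\mathbb E|u_t|>1-2\eta$. Hence

$$(1-2\eta)(T-1-2K)-K\le\gamma T.$$

Since $1-2\eta>\gamma$, it follows that $K\to\infty$ as $T\to\infty$.

Whenever $a^t=1$, the location $G(a)^t$ has the same distribution as $u_t$, because the mechanism is online. The support of $a$ is sparse, so Lemma 4 gives

$$(w+2\eta)K-\tfrac12\le\rho\big(wK+\tfrac12\big).$$

Letting $T\to\infty$ and then $\eta\to(1-\gamma)/2$ yields $\rho\ge1+2(1-\gamma)/n$. For $\gamma=1/2$ this is $\rho\ge(n+1)/n$. For $\gamma=\rho/2$ it rearranges to $\rho\ge(n+2)/(n+1)$. ∎

## 5 The Offline Setting

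We now let a deterministic mechanism see all reports in advance. For even $n$, it can halve the excess in the conjectured ratio by letting each stage influence just one other stage.

**Definition 2.** For even $n$, Mechanism **Pair** divides the stages into the pairs $\{1,2\},\{3,4\},\dots$. Let $t'$ be the partner of $t$, with $T'=T$ if $T$ is odd. The mechanism sets

$$y^t=\operatorname{med}(L^t,R^t,L^{t'}).$$

**Theorem 4.** *For even $n$, Pair is strategy-proof and $\frac{n+2}{n}$-competitive.*

*Proof.* Pair is ordinal, so consider a binary instance. A clear stage gets its majority location. A contested stage copies its partner if the partner is clear, and gets $0$ otherwise.

**Strategy-proofness.** Different pairs do not interact. An unpaired last stage uses the left middle location, which cannot be manipulated by (1). It therefore suffices to consider $T=2$.

The output is the unique minimiser over $v\in\{0,1\}^2$ of

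$$\Psi(v)=\sum_i\|x_i-v\|+|v^1-v^2|+\tfrac14(v^1+v^2).$$

Indeed, switching a clear stage to its majority location saves at least $2$ in the first term and adds at most $5/4$ to the rest. The first term does not depend on the location at a contested stage, where the other two terms select exactly the locations described above.

Suppose that agent $i$ gains by a binary report $\tilde x_i$, which changes the output from $y$ to $\tilde y$ and the function from $\Psi$ to $\tilde\Psi$. There are only two coordinates, so $\tilde y$ must agree with $x_i$ wherever it differs from $y$. Thus

$$\|x_i-y\|-\|x_i-\tilde y\|=\|y-\tilde y\|\ge\|\tilde x_i-y\|-\|\tilde x_i-\tilde y\|.$$

It follows that $\tilde\Psi(y)-\tilde\Psi(\tilde y)\le\Psi(y)-\Psi(\tilde y)<0$. This contradicts the minimality of $\tilde y$.

**Ratio.** Delete the contested stages from the sequence $y^0,\dots,y^T$. First delete those that copy a clear partner, which leaves the movement unchanged. Deleting a pair of two contested stages removes two adjacent zeros, and lowers the movement by at most $2$. Deleting an unpaired last stage lowers it by at most $1$. The remaining sequence has movement $N$, so the original movement is at most $N+K$. Lemma 2 gives the ratio $1+1/w=(n+2)/n$. ∎

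For the lower bounds we keep the notation of Section 4. The following lemma takes the place of Lemma 6.

**Lemma 7.** *Let the mechanism be deterministic and strategy-proof, let $z$ be in the range of $G$, and let $P\subseteq[T]$. There is a trajectory $a$ with*

$$a=G(a)_P\qquad\text{and}\qquad\|a\|\ge\|z_P\|-\|z_{\bar P}\|.$$

*Proof.* By Lemma 3, $D(a)=\|a-G(a)\|$ is the distance from $a$ to the range of $G$, so $D$ is continuous. The set

$$Q=\{a:\ a=a_P,\ \ D(a)+\|a-z_P\|\le\|z_{\bar P}\|\}$$

is compact and contains $z_P$. Let $a$ minimise $D$ on $Q$, and put $a'=G(a)_P$. Then

$$D(a')\le\|a'-G(a)\|=D(a)-\|a-a'\|.$$

By the triangle inequality $a'\in Q$, so minimality forces $a'=a$. The bound on $\|a\|$ follows from $\|a-z_P\|\le\|z_{\bar P}\|$. ∎

**Theorem 5.** *If a deterministic strategy-proof mechanism, not necessarily online, is $\rho$-competitive for $n\ge2$ agents, then $\rho\ge\frac{n+2}{n}$ for even $n$, and $\rho\ge\frac{n+5}{n+3}$ for odd $n$.*

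*Proof.* Write $\beta_P(v)=\|v_P\|-\|v_{\bar P}\|$.

**Even $n$.** Let $T\ge3$ and $z=G(\mathbf 1)$. By symmetry we may assume $\sum_{t\le T-2}|z^t|\ge(T-2)/2$.

For $j=0,1,2$ let $P_j=\{t\in[T]:t\not\equiv j\pmod 3\}$. Then $\sum_j\beta_{P_j}(z)=\|z\|$. Exactly one $P_j$ contains both $T-1$ and $T$. Remove from it whichever of these two stages has the smaller $|z^t|$. This lowers the sum by at most $|z^{T-1}|+|z^T|$. So one of the three resulting sets, say $P$, has $\beta_P(z)\ge(T-2)/6$.

Let $a$ be given by Lemma 7. Every maximal run of consecutive stages in $P$ has length at most two. If the run does not contain $T$, then $a$ starts at zero before it and returns to zero after it. Its contribution to $\operatorname{mov}(a)$ is then at least twice its largest $|a^t|$. If the run contains $T$, it is a singleton and contributes $|a^T|$. Hence $\operatorname{mov}(a)\ge\|a\|$, and Lemma 4 gives

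$$(w+1)\|a\|-\tfrac12\le\rho\big(w\|a\|+\tfrac12\big).$$

Since $\|a\|\ge(T-2)/6$, letting $T\to\infty$ proves $\rho\ge(w+1)/w=(n+2)/n$.

**Odd $n$.** We may assume $\rho<(w+2)/(w+1)$, as otherwise the claim holds. Let $k\ge3$ be odd, $T=2k$ and $y^0=0$. Let $P=\{1,3,\dots,k\}$, which is sparse.

Every $z$ in the range of $G$ satisfies $\beta_P(z)\le0$. Otherwise Lemmas 7 and 4 would give an instance $(a,\mathbf 0)$ with $a\ne\mathbf 0$, cost at least $(w+2)\|a\|$, and $\mathrm{OPT}\le(w+1)\|a\|$.

Now let $a$ consist of $k$ ones followed by $k$ zeros. Put $y=G(a)$ and $d=\|a-y\|$. The function $\beta_P$ is $1$-Lipschitz, with $\beta_P(a)=1$ and $\beta_P(y)\le0$. Hence $d\ge1$. By averaging, there are stages $s\le k<t$ with $y^s\ge1-d/k$ and $y^t\le d/k$. So $\operatorname{mov}(y)\ge2y^s-y^t\ge2-3d/k$.

In the instance $(a,y)$, group $B$ can obtain the output $y$ by reporting $\mathbf 0$. By Lemma 3, $F(a,y)=y$. This output costs at least $(w+1)d+2-3d/k$, whereas the solution $a$ costs $wd+2$. Therefore

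$$\rho\ge1+\frac{(1-3/k)\,d}{wd+2}\ge1+\frac{1-3/k}{w+2}.$$

Letting $k\to\infty$ gives $\rho\ge(w+3)/(w+2)=(n+5)/(n+3)$. ∎

Combining Theorems 2, 4 and 5 with the ratios of the middle-agent mechanism [6, Theorem 4] gives the following.

**Corollary 2.** *The middle-agent mechanism has the optimal ratio among deterministic strategy-proof online mechanisms, for every $n$. For even $n$ it is not optimal among deterministic strategy-proof offline mechanisms, whose optimal ratio is $(n+2)/n$.*

## 6 Discussion

Strategy-proofness limits how strongly one stage may influence the others. A deterministic online mechanism cannot turn this limited influence into a better worst-case ratio. A randomised mechanism can, and for odd $n$ it loses nothing compared with mechanisms that ignore incentives. For even $n$, one stage of look-ahead also helps.

Two entries of our table are not exact, and both gaps are $O(1/n^2)$. For even $n$, we do not know whether a randomised online mechanism can beat $(n+1)/n$ by sometimes leaving the convex hull of the input. For odd $n$, we do not know whether a deterministic offline mechanism can beat $(n+3)/(n+1)$. It would also be interesting to determine the best ratio of randomised offline mechanisms, and of mechanisms that are strategy-proof for every outcome of their coins.

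## References

1. S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 7:31–38, 1990.
2. H. Chan, A. Filos-Ratsikas, B. Li, M. Li, and C. Wang. Mechanism design for facility location problems: A survey. In *IJCAI*, 2021. arXiv:2106.03457.
3. C. Coester, Y. Huang, and M. Mitzenmacher. Competitive online clustering with movement cost. arXiv:2610.22824, 2026.
4. I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.
5. D. Fotakis, L. Kavouras, P. Kostopanagiotis, P. Lazos, S. Skoulakis, and N. Zarifis. Reallocating multiple facilities on the line. *Theoretical Computer Science*, 858:13–34, 2021.
6. B. de Keijzer and D. Wojtczak. Facility reallocation on the line. arXiv:2103.12894, 2021. Preliminary version in *IJCAI*, pages 188–194, 2018.
7. P. Lu, X. Sun, Y. Wang, and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In *ACM EC*, pages 315–324, 2010.
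8. H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 35(4):437–455, 1980.
9. A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. In *ACM EC*, pages 177–186, 2009.
10. X. Wang, V. Chau, H. Chan, K. C. K. Fong, and M. Li. Multi-stage facility location problems with transient agents. In *AAAI*, 2023.
11. J. Westbrook. Randomized algorithms for multiprocessor page migration. *SIAM Journal on Computing*, 23(5):951–965, 1994.
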